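\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Diff}{\mathrm{Diff}}

\begin{document}

\begin{frontmatter}

\title{Exact transport of interacting particles on the torus by finitely many common controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we consider an equation with smooth interaction on the torus $\T^d$, $d\ge2$, in which all particles receive the same finite-dimensional control. For every $k\ge1$ we give $3d$ explicit control fields of class $C^k$ with the following property. In the absence of noise, and for a smooth initial density, every $C^K$ diffeomorphism isotopic to the identity, where $K=O_d(k)$, is exactly the terminal map of an integrable control. In particular, the optimal Monge map between smooth positive densities is attained exactly. No finite family of $C^\infty$ fields has this property, and $K\ge dk$ is necessary. When a Brownian sheet drives the particles, any non-atomic mass distribution can be steered almost surely to any target by an adapted control bounded by $(T-t)^{-1}$. For nondegenerate noise and smooth fields, no control in $L^p$, $p>1$, reaches a target with infinite support, while finitely many particles satisfying H\"ormander's condition can be steered by a control in $L^p$ if and only if $p<2r/(2r-1)$, where $r$ is the bracket depth at the target.
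\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we ask whether a flow of interacting particles can be brought exactly to a prescribed state by a finite-dimensional control that is common to all particles. The particles move on $\T^d=\R^d/2\pi\mathbb Z^d$, $d\ge2$, according to a controlled equation with interaction in the sense of Dorogovtsev \cite{Dor}:
\begin{equation}\label{main}
\left\{\begin{array}{l}
dX(u,t)=\Big[b(X(u,t),\mu_t)+\sum_{l=1}^N\alpha^l_tV_l(X(u,t))\Big]dt\\[1mm]
\qquad\qquad\quad+\int_{\R^d}\sigma(X(u,t),\mu_t,\xi)W(dt,d\xi),\\[1mm]
X(u,0)=u,\quad u\in\T^d,\\[1mm]
\mu_t=\mu_0\circ X(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}
Here $W$ is a Brownian sheet, $\mu_0$ is a probability measure, and $V_1,\dots,V_N$ are fixed vector fields. The control $\alpha_t\in\R^N$ depends neither on the label $u$ nor on the position of the particle.

Dorogovtsev, Han, Hlyniana and Li \cite{DHHL} proved a stochastic maximum principle for systems of this kind on $\R^d$. Their motivation is the Monge--Kantorovich problem. They take as terminal cost a distance between $\mu_T$ and a target measure $\nu$, and minimize it in the mean. A transport plan, however, has to deliver $\nu$ itself, and the maximum principle does not tell us whether the distance can be made zero.

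If $\mu_0$ is carried by finitely many heavy points, the question is finite-dimensional. Without noise it is then governed by the Chow--Rashevskii theorem, see \cite{AS20,CLT}. If $\mu_0$ has a density, we are asking $N$ functions of one variable to produce a prescribed function of $d$ variables. This is a difficulty already for $b=0$ and $\sigma=0$.

Exact controllability on the group of diffeomorphisms, or on the space of densities, is known when the control may also depend on the position \cite{AC,KL}. Work on stochastic targets for measures, such as \cite{BDK,Ber}, likewise lets different particles use different controls. For a common finite-dimensional control, Agrachev and Sarychev \cite{AS20,AS22} proved approximate controllability on diffeomorphisms. Recent developments include \cite{AK,BP,ACZL}. To our knowledge, all results for the whole flow are approximate. There is a good reason for this, which goes back to Ball, Marsden and Slemrod \cite{BMS}: if the fields are smooth, the attainable set is contained in a countable union of compact sets, so it misses most smooth diffeomorphisms.

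We show that exact controllability holds for suitable fields of finite, arbitrarily high, smoothness. Let $e_1,\dots,e_d$ be the standard basis, with indices taken modulo $d$. For $k\ge1$ let $\mathcal V_k$ be the family of $3d$ fields
\begin{equation}\label{fields}
e_i,\qquad \sin x_i\,e_i,\qquad v_k(x_i)\,e_{i+1},\qquad\text{where}\quad v_k(y)=\sum_{n=1}^\infty\frac{\sin(n^2y)}{n^{2k+2}}.
\end{equation}
The function $v_k$ is a version of Riemann's function and belongs to $C^k$. We also define the smooth family $\mathcal V_\infty$ by $v_\infty(y)=\sin y$.

Our main result is Theorem \ref{exact}. It concerns the fields $\mathcal V_k$ with $k<\infty$, the case $\sigma=0$, a smooth interaction $b$ and a smooth initial density. It states that there is $K\le C_dk$ such that every $C^K$ diffeomorphism isotopic to the identity equals $X(\cdot,T)$ for some integrable control. If $b=0$, the control can be chosen bounded. Thus the Chow--Rashevskii theorem has an exact analogue for a continuum of particles with finitely many controls. In particular, the optimal map between two smooth positive densities is the terminal map of \eqref{main}. Theorem \ref{necessity} shows that neither the finite smoothness of the fields nor the linear growth of $K$ in $k$ can be avoided.

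The proof uses two properties of the squares. First, their gaps tend to infinity. As in Ingham's theory of trigonometric series \cite{Ing}, this allows us to single out one high frequency of $v_k$ by a very short translation. Second, every even integer is a signed sum of four arbitrarily large squares. Hence every Fourier mode is generated by Lie brackets of bounded depth. Generation of modes by brackets is the method of Agrachev and Sarychev \cite{AS05,AS22}, but for trigonometric fields the depth must grow with the frequency. With bounded depth, a small error can be reduced to a high power of itself by a short control, and an iteration of Nash--Moser type \cite{Mos} converges with finite total length. The Nash--Moser method was used to get around the obstruction of \cite{BMS} by Beauchard \cite{Bea}, for the Schr\"odinger equation in one space dimension.

We then determine what changes when the Brownian sheet acts up to the terminal time. Every non-atomic $\mu_0$ can still be transported to every $\nu$ almost surely, by a control with $|\alpha_t|\le(T-t)^{-1}$. For smooth fields, nondegenerate noise and a target with infinite support, no control in $L^p(0,T)$ with $p>1$ can do this. For heavy points satisfying H\"ormander's condition, the critical exponent is $2r/(2r-1)$, where $r$ is the bracket depth at the target. For linear stochastic equations, the dependence of exact controllability on the integrability of the control was found in \cite{LYZ,WYYY}. We do not settle whether an integrable control can transport a density exactly while the noise is acting.

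The paper is organized in the following way. Section \ref{sec_flows} contains the assumptions and two standard facts about flows. In Section \ref{sec_modes}, we generate Fourier modes and construct one step of the iteration. In Section \ref{sec_inter}, we show that the interaction does not destroy the smoothness of the resulting maps. Section \ref{sec_exact} contains the main theorem. Finally, Section \ref{sec_sheet} treats the Brownian sheet.

\section{Flows and their compositions}
\label{sec_flows}

We regard the $d'$-dimensional Brownian sheet $W$ as a cylindrical Wiener process on $\mathcal H=L^2(\R^d;\R^{d'})$, with its completed filtration. Throughout the paper,
\[
b(x,\mu)=\mathsf b\Big(x,\int\Gamma(x,y)\mu(dy)\Big),\qquad
\sigma(x,\mu,\cdot)=\mathsf s\Big(x,\int\Gamma(x,y)\mu(dy)\Big),
\]
where $\Gamma$, $\mathsf b$ and $\mathsf s$ are $C^\infty$ functions with values in a Euclidean space, in $\R^d$ and in $\mathcal H^d$, respectively.

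A control is \emph{admissible} if it is progressively measurable and $\int_0^t|\alpha_s|ds<\infty$ a.s.\ for all $t<T$. For Lipschitz fields $V_l$, the usual theory \cite{Dor,Kun} and a stopping argument give a unique solution of \eqref{main} on $[0,T)$. Two particles with different starting points a.s.\ never meet. On the event $\int_0^T|\alpha_s|ds<\infty$ the trajectories extend continuously to $T$.

We shall often use the \emph{driftless system}
\begin{equation}\label{driftless}
\dot x=\sum_{l=1}^N\alpha^l_tV_l(x).
\end{equation}
The \emph{length} of a deterministic control is $\int|\alpha_t|dt$, and its \emph{end map} is the flow of \eqref{driftless} at the final time. Neither changes under a change of time, so a control of finite length can be made bounded. Concatenation of controls composes their end maps, and reversal of a control inverts its end map.

Let $\Diff^K$ be the group of $C^K$ diffeomorphisms of $\T^d$ and $\Diff^K_0$ its identity component. We write $e^U$ for the time-one flow of a field $U$, and $[U,U']=(U\cdot\nabla)U'-(U'\cdot\nabla)U$. The supremum norm is denoted by $\|\cdot\|$. For a fixed integer $K\ge1$ and for $L\ge1$, put
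\[
[f]_L=\max_{0\le j\le K}L^{-j}\|D^jf\|.
\]
This quantity is non-increasing in $L$, and $[f]_1$ is the $C^K$ norm.

\begin{lemma}\label{comp}
There are $c,C>0$, depending only on $K$ and $d$, such that the following holds for all $L\ge1$.

(i) If $L\sum_j[f_j]_L\le c$, then $g=(\id+f_M)\circ\dots\circ(\id+f_1)$ satisfies
\[
[g-\id]_L\le C\sum_j[f_j]_L,\qquad
\Big\|g-\id-\sum_jf_j\Big\|\le\sum_{j\ge2}\|Df_j\|\sum_j\|f_j\|.
\]
If the $j$-th factor is replaced by any map at uniform distance $\varepsilon_j$ from it, for each $j$, then $g$ changes by at most $C\sum_j\varepsilon_j$.

(ii) If $L[U]_L\le1$, then $[e^U-\id]_L\le C[U]_L$ and $\|e^U-\id-U\|\le\|DU\|\,\|U\|$.

(iii) $[f]_L\le C\max(\|f\|,L^{-K}\|D^Kf\|)$.
\end{lemma}

\begin{proof}
We prove the statements for bounded functions on $\R^d$. Conjugation by the dilation $x\mapsto Lx$ replaces $f$ by $Lf(\cdot/L)$, whose $C^K$ norm is $L[f]_L$. So we may assume $L=1$.

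Let $g_j$ be the composition of the first $j$ factors. Then $g_j-g_{j-1}=f_j\circ g_{j-1}$. By the chain rule, $[f_j\circ g_{j-1}]_1\le C[f_j]_1$ as long as $[g_{j-1}-\id]_1\le1$. This gives the first bound by induction. The second follows from $\|f_j\circ g_{j-1}-f_j\|\le\|Df_j\|\,\|g_{j-1}-\id\|$. The last claim of (i) holds because the product of the Lipschitz constants of the original factors is at most $e^c$. Part (ii) follows from Gronwall's inequality, and (iii) is the Landau--Kolmogorov inequality.
\end{proof}

The next lemma is the classical commutator formula of arbitrary order.

\begin{lemma}\label{commut}
Let $P$ be a real Lie polynomial in $z_1,\dots,z_q$ and let $R\ge\deg P$. There are real numbers $a_1,\dots,a_J$, indices $i_1,\dots,i_J$ and a constant $C$ with the following property. If $\Lambda\ge1$, $\Lambda\delta\le1$, and the fields $U_1,\dots,U_q$ satisfy $\|D^jU_i\|\le\delta\Lambda^j$ for $0\le j\le2R$, then
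\[
\big\|e^{a_JU_{i_J}}\circ\dots\circ e^{a_1U_{i_1}}-e^{P(U_1,\dots,U_q)}\big\|\le C(\Lambda\delta)^{R+1}.
\]
\end{lemma}

\begin{proof}
By dilation we may take $\Lambda=1$. By Chow's theorem, the free nilpotent Lie group of step $R$ is generated by the one-parameter subgroups of its generators. Hence there are $a_j$ and $i_j$ such that $e^{a_1z_{i_1}}\cdots e^{a_Jz_{i_J}}=e^P$ as formal series, up to terms of degree greater than $R$. Substitute the derivations $U_i$ for $z_i$ in the common part of degree at most $R$, and apply the resulting operator to the identity map. By Taylor's formula, both maps in the statement differ from the result by $O(\delta^{R+1})$.
\end{proof}

\section{Generation of Fourier modes}
\label{sec_modes}

In this section we fix $k<\infty$, write $v=v_k$, and consider the driftless system with the fields $\mathcal V_k$.

\begin{definition}
A word is a finite concatenation of controls of the following two types:

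(I) a constant multiple of one of the fields $e_i$, $\sin x_i\,e_i$;

(II) the field $e_i+a(t)v(x_i)e_{i+1}$ on an interval $[0,\ell]$, where $a\in C_c^\infty(0,\ell)$.
\end{definition}

We first extract a single frequency from $v$.

\begin{lemma}\label{sweep}
For $n\ge1$ and $s,\theta\in\R$ there is a word of length at most $2n^{-1/2}+2|s|n^{2k+2}$ whose end map is
\[
x\mapsto x+s\big(\sin(n^2x_i+\theta)+\varrho(x_i)\big)e_{i+1}.
\]
Here $\varrho$ is smooth, and $\|\varrho\|_{C^A}\le C_An^{-A}$ for every $A$, with $C_A$ independent of $n$, $s$ and $\theta$.
\end{lemma}

\begin{proof}
Follow a piece of type (II) and then the field $-e_i$ for time $\ell$. The length is at most $2\ell+\int|a|$, and the end map is
\[
x\mapsto x+e_{i+1}\int a(t)v(x_i+t)dt.
\]
Fix a probability density $\chi\in C_c^\infty(0,1)$. Put $\ell=n^{-1/2}$, $\chi_\ell=\ell^{-1}\chi(\cdot/\ell)$ and
\[
a(t)=2sn^{2k+2}\chi_\ell(t)\cos(n^2t-\theta).
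\]
The $j$-th term of $v$ contributes $s(n/j)^{2k+2}$ times
\[
\int\chi_\ell(t)\Big[\sin\big(j^2x_i+\theta+(j^2-n^2)t\big)+\sin\big(j^2x_i-\theta+(j^2+n^2)t\big)\Big]dt.
\]
For $j=n$ the first sine gives $\sin(n^2x_i+\theta)$. All the other sines have frequency at least $j+n$ in $t$, and $\ell(j+n)\ge\sqrt{j+n}$. Since the Fourier transform of $\chi$ decreases rapidly, their integrals are harmonics of frequency $j^2$ in $x_i$ with amplitude $O((j+n)^{-A'})$ for every $A'$. Summing over $j$ gives the bound on $\varrho$.
\end{proof}

A \emph{mode} of frequency $m\in\mathbb Z^d$ is a field $\cos(m\cdot x)e_i$ or $\sin(m\cdot x)e_i$. Let $\mathcal Z_n$ consist of the fields $e_i$, $\sin x_i\,e_i$ and
\[
\sin(j^2x_i)e_{i+1},\quad\cos(j^2x_i)e_{i+1},\qquad n\le j\le4n,\quad1\le i\le d.
\]

\begin{lemma}\label{brackets}
There is an integer $H=H(d)\ge1$ such that, for all $n\ge2$, every mode of frequency $|m|\le n$ is a linear combination of at most $H$ iterated brackets of elements of $\mathcal Z_n$. Each bracket has at most $H$ entries, and the coefficients are at most $n^H$ in absolute value.
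\end{lemma}

\begin{proof}
Put $E(m,a)=e^{\ii m\cdot x}a$. Then
\begin{equation}\label{EE}
[E(m,a),E(m',a')]=\ii E\big(m+m',(a\cdot m')a'-(a'\cdot m)a\big).
\end{equation}
Call a field \emph{available} if it has a representation of the required kind with complex coefficients. Call $m$ \emph{full} if $E(m,e_1),\dots,E(m,e_d)$ are available. The number of operations needed below for any one frequency is bounded in terms of $d$, and all coefficients are bounded by powers of $n$, so one value of $H$ will do. Taking real and imaginary parts, it suffices to show that every $m$ with $|m|\le n$ is full.

The frequency $0$ is full. The fields $E(\pm j^2e_i,e_{i+1})$, $n\le j\le4n$, are available. So are $E(\pm e_i,e_i)$, since $[e_i,\sin x_i\,e_i]=\cos x_i\,e_i$. Write $e=e_i$, $e'=e_{i+1}$ and $q=n^2$. By \eqref{EE},
\begin{align*}
[E(e,e),E(qe,e')]&=\ii qE((q+1)e,e'),\\
[E(le,e'),E(\pm e',e')]&=\pm\ii E(le\pm e',e'),\\
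[E((q+1)e+e',e'),E(-qe-e',e')]&=-2\ii E(e,e').
\end{align*}
Hence $E(e_i,e_{i+1})$ is available for every $i$. If $j\ne i$ and $j+1\ne i$, then
\[
\big[[E(e_i,e_j),E(-e_j,e_j)],E(e_j,e_{j+1})\big]=E(e_i,e_{j+1}).
\]
So $e_i$ is full, and by complex conjugation $-e_i$ is full.

Now let $m$ be full and $E(m',a')$ available, where $a'$ is an integer vector with
\begin{equation}\label{nondeg}
a'\cdot m\ne0,\qquad a'\cdot(m-m')\ne0.
\end{equation}
The linear map $a\mapsto(a\cdot m')a'-(a'\cdot m)a$ has an integer matrix with determinant $(-a'\cdot m)^{d-1}a'\cdot(m'-m)\ne0$. Its inverse is therefore bounded by a polynomial in its entries, and $m+m'$ is full by \eqref{EE}. This has two consequences.

(a) If $m$ is full and $m_{i+1}\ne0$, then $m\pm j^2e_i$ is full for $n\le j\le4n$.

(b) The sum of two distinct full frequencies $m,m'$ is full. This is clear if $m=0$. Otherwise \eqref{nondeg} holds for a basis vector or for a sum of two basis vectors.

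For $|l|\le n$ we have
\[
2l=(2n+l+1)^2-(2n+l)^2-(2n+1)^2+(2n)^2.
\]
Applying (a) four times, we see that $e_{i+1}+2le_i$ is full. By (b), so are $2le_i$ and $(2l+1)e_i$. Using (b) at most $d-1$ more times, we obtain $m=\sum_im_ie_i$.
\end{proof}

\begin{remark}\label{trig}
The Lie algebra generated by $\mathcal V_\infty$ contains all modes, although the depth of the brackets is unbounded. Indeed, its complexification contains $E(e_i,e_{i+1})$. The argument above then gives all fields of frequencies $\pm e_i$, and repeated use of (b) gives the frequencies $e_{i+1}+le_i$, then $le_i$, and then all others.
\end{remark}

We now fix the constants
\begin{equation}\label{constants}
B=8d+10,\qquad Q=(4d+4)(2k+4),\qquad\kappa=HQ,\qquad K=12B^2\kappa.
\end{equation}
Note that $\kappa\ge Q\ge24d+24$ and $K\le C_dk$. The following lemma is one step of the iteration. Its conclusion is its hypothesis with $L^B$ in place of $L$.

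\begin{lemma}\label{step}
There is $L_0\ge2$, depending only on $d$ and $k$, with the following property. If $L\ge L_0$ and $g=\id+f$, where $f$ is periodic and $[f]_L\le L^{-\kappa}$, then there is a word of length at most $L^{-1}$ whose end map $\Psi$ satisfies
\[
[\Psi\circ g-\id]_{L^B}<L^{-B\kappa}.
\]
\end{lemma}

\begin{proof}
Constants depend only on $d$ and $k$, and $L$ is large.

\emph{Step 1: correction by flows of modes.} Put $L_i=L^{1+i/(4B)}$ for $0\le i\le4B$, so that $L_i\le L^2$. We define maps $g_i=\id+f_i$, starting from $g_0=g$. Write the part of the Fourier series of $f_i$ with $|m|\le L_{i+1}$ as a sum $\sum_Ys_YY$ over modes. It has at most $CL^{2d}$ terms, and $|s_Y|\le2\|f_i\|$. Let $g_{i+1}$ be $g_i$ followed by all the flows $e^{-s_YY}$, in any order. We claim that
\begin{equation}\label{induct}
\|f_i\|\le L^{-\kappa},\qquad[f_i]_{L_i}\le CL^{2d-\kappa}.
\end{equation}
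Assume this for $i$. Since $[Y]_{L_{i+1}}\le1$, Lemma \ref{comp} gives the second bound for $i+1$. The constant grows, but there are only $4B$ steps. Also $\|D^Kf_i\|\le L_i^K$, so the omitted part of the Fourier series is at most
\[
CL_i^KL_{i+1}^{d-K}\le CL^{2d-3B\kappa}.
\]
By the quadratic estimates in Lemma \ref{comp}(i) and (ii),
\[
\|f_{i+1}\|\le CL^{4d+2}\|f_i\|^2+CL^{2d-3B\kappa}\le L^{-\kappa/2}\|f_i\|+L^{-2B\kappa}.
\]
This proves \eqref{induct} and gives $\|f_{4B}\|\le3L^{-2B\kappa}$. Thus there is a composition $h$ of at most $CL^{2d}$ flows $e^{sY}$, with $|s|\le2L^{-\kappa}$ and frequencies at most $L^2$, such that
\begin{equation}\label{hg}
\|h\circ g-\id\|\le3L^{-2B\kappa}.
\end{equation}

\emph{Step 2: replacement of $h$ by a word.} Put
\[
n=\lceil L^{4d+4}\rceil,\qquad\Lambda=L^{B-1}\ge16n^2,\qquad\delta=2nL^{-Q}.
\]
Then $\Lambda\delta\le CL^{12d+13-Q}$, so $L^{2d}\Lambda\delta\le L^{-1}$.

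Consider one factor $e^{sY}$ of $h$. By Lemma \ref{brackets}, $sY$ is a combination of brackets with coefficients at most $2L^{-\kappa}n^H\le\delta^H\le1$. Distribute the absolute value of each coefficient equally, as a product, among the entries of its bracket, and attach its sign to one entry. We obtain $sY=P(U_1,\dots,U_q)$. Here $P$ belongs to a finite list of Lie polynomials depending only on $d$, and each $U_i$ has the form $cZ$ with $|c|\le\delta$ and $Z\in\mathcal Z_n$. In particular $\|D^jU_i\|\le\delta\Lambda^j$ for all $j$.

Apply Lemma \ref{commut} with $R=3B\kappa$ to every factor of $h$. By Lemma \ref{comp}(i), $h$ is within $CL^{2d-3B\kappa}$ of a composition of at most $CL^{2d}$ flows $e^{cZ}$, with $|c|\le C\delta$ and $Z\in\mathcal Z_n$. If $Z$ is $e_i$ or $\sin x_i\,e_i$, such a flow is a piece of type (I). Otherwise $e^{cZ}=\id+cZ$, and we replace it by the end map from Lemma \ref{sweep}. The error of this replacement is smaller than any fixed power of $L^{-1}$. We obtain a word whose end map $\Psi$ satisfies
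\begin{equation}\label{Psih}
\|\Psi-h\|\le L^{-2B\kappa}.
\end{equation}
Its length is at most
\[
CL^{2d}\big(n^{-1/2}+\delta n^{2k+2}\big)\le CL^{2d}\big(L^{-2d-2}+L^{-4d-4}\big)\le L^{-1}.
\]

\emph{Step 3: the new error.} Let $f'=\Psi\circ g-\id$. By \eqref{hg} and \eqref{Psih}, $\|f'\|\le4L^{-2B\kappa}$. The displacement of each of the $CL^{2d}$ factors of $\Psi$ has $[\,\cdot\,]_\Lambda\le C\delta$, and $[f]_\Lambda\le L^{-\kappa}\le\delta$. Since $L^{2d}\Lambda\delta\le L^{-1}$, Lemma \ref{comp}(i) gives $[f']_\Lambda\le1$. Hence $\|D^Kf'\|\le L^{(B-1)K}$, and by Lemma \ref{comp}(iii),
\[
[f']_{L^B}\le C\max\big(L^{-2B\kappa},L^{-K}\big)<L^{-B\kappa}.\qedhere
\]
\end{proof}

\section{Fast controls in the equation with interaction}
\label{sec_inter}

To overcome the drift $b$, we shall run words at high speed. Lemma \ref{step} needs $K$ derivatives of the error, while the fields are only of class $C^k$ with $k$ much smaller than $K$. We therefore have to check that the drift leaves no rough remainder, however small. After a change of time, a word $(\gamma_t)_{0\le t\le D}$ run at speed $1/\lambda$ gives the equation
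\begin{equation}\label{fast}
\left\{\begin{array}{l}
\dot X(u,t)=\sum_l\gamma^l_tV_l(X(u,t))+\lambda b(X(u,t),\mu_t),\\[1mm]
X(\cdot,0)=G^\lambda,\qquad\mu_t=\mu_0\circ X(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}

\begin{lemma}\label{stable}
Let $\mu_0$ have a $C^\infty$ density, and let $\gamma$ be a word with end map $\Psi$. Suppose that $G^\lambda\to G$ in $\Diff^\infty$ as $\lambda\to0$. Then the map $X(\cdot,D)$ defined by \eqref{fast} is a $C^\infty$ diffeomorphism for small $\lambda$, and it converges to $\Psi\circ G$ in $C^\infty$.
\end{lemma}

\begin{proof}
It suffices to treat one piece of the word and a sequence $\lambda\to0$. Gronwall's inequality gives uniform convergence, and it bounds the first derivatives of $X(\cdot,t)$ and of its inverse. So we only need bounds, uniform in $\lambda$, on all derivatives of the terminal map. For a piece of type (I) they are standard, because all $x$-derivatives of $b$ are bounded uniformly in $\mu$.

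Consider a piece of type (II), say with $i=1$. Extend $a$ by zero and solve the equation for all $t\in\R$. The velocity field is
\[
w(t,x)=e_1+a(t)v(x_1)e_2+\lambda\beta(t,x),\qquad\beta(t,x)=b(x,\mu_t).
\]
For small $\lambda$ we have $1/2\le w_1\le3/2$. Let $Y(t,\cdot)$ be the inverse of $X(\cdot,t)$, lifted to $\R^d$, and let $\rho(t,\cdot)$ be the density of $\mu_t$. Along the characteristics of $w$,
\begin{equation}\label{transport}
(\partial_t+w\cdot\nabla)Y=0,\qquad(\partial_t+w\cdot\nabla)\rho=-\lambda\rho\operatorname{div}\beta.
\end{equation}
Moreover,
\begin{equation}\label{moment}
\partial_t\int\Gamma(x,y)\mu_t(dy)=\int D_y\Gamma(x,y)\,w(t,y)\rho(t,y)dy.
\end{equation}
Below, ``bounded'' means bounded on compact sets, uniformly in $\lambda$. We prove by induction the following statement.

\smallskip
$(P_j)$\quad All derivatives of $\beta$ of order at most $j$ in $t$, and of any order in $x$, are continuous and bounded.
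\smallskip

Formula \eqref{moment} gives $(P_1)$. Assume $(P_j)$, and parametrize the characteristics by $x_1$ instead of $t$. Then $z=(t,x_2,\dots,x_d)$ solves
\[
\frac{dz}{dx_1}=\frac{(1,w_2,\dots,w_d)}{w_1}.
\]
The rough function $v$ now depends only on the independent variable. So the right-hand side has continuous bounded derivatives in $z$ up to order $j$, and the solutions have such derivatives with respect to their initial value.

In the region $t<0$ we have $a=0$. There $w$ and $\operatorname{div}\beta$ are $C^j$ in all variables, and so are $Y$ and $\rho$, which are smooth at $t=0$. Given a compact set of points $(x_1,z)$, follow the characteristics backwards to a hyperplane $x_1=\mathrm{const}$ so distant that they all meet it at negative times. By \eqref{transport}, $Y$ and $\rho$ have continuous bounded derivatives in $z$ up to order $j$ on that compact set. In particular, the right-hand side of \eqref{moment} can be differentiated $j$ times in $t$ and any number of times in $x$. This proves $(P_{j+1})$.

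Thus $\beta$ is smooth, and all $z$-derivatives of $Y$ are continuous and bounded. Near the terminal time $t=\ell$ we again have $a=0$, so $w$ is smooth there. The identity
\[
\partial_{x_1}Y=-w_1^{-1}\Big(\partial_tY+\sum_{i\ge2}w_i\partial_{x_i}Y\Big)
\]
then expresses every derivative of $Y$ through $z$-derivatives. Hence all derivatives of $Y(\ell,\cdot)$ are bounded. By the inverse function theorem, the same holds for $X(\cdot,\ell)$.
\end{proof}

\section{Exact Controllability}
\label{sec_exact}

In this section $\sigma=0$ and controls are deterministic. We call $X(\cdot,t)$ the state of the system at time $t$. We begin with a local statement.

\begin{lemma}\label{local}
Consider \eqref{main} with the fields $\mathcal V_k$, $k<\infty$, and let $\mu_0$ have a $C^\infty$ density. Suppose that the state at time $t_0$ belongs to $\Diff^\infty$, and that the zero control leads to the state $G_0$ at time $t_1>t_0$. Let $\Phi\in\Diff^K$ satisfy
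\[
[G_0\circ\Phi^{-1}-\id]_1\le L^{-\kappa}
\]
for some $L\ge L_0$. Then there is a control on $[t_0,t_1]$ of length at most $2/L$ for which $X(\cdot,t_1)=\Phi$.
\end{lemma}

\begin{proof}
Put $L^{(j)}=L^{B^j}$. We construct controls $\alpha^{(j)}$, each vanishing near $t_1$, whose states $G_j$ at time $t_1$ are smooth and satisfy
\begin{equation}\label{Gj}
[G_j\circ\Phi^{-1}-\id]_{L^{(j)}}\le(L^{(j)})^{-\kappa}.
\end{equation}
Take $\alpha^{(0)}=0$. Given $\alpha^{(j)}$, apply Lemma \ref{step} to $g=G_j\circ\Phi^{-1}$. It gives a word of length at most $1/L^{(j)}$, with end map $\Psi_j$, such that $\Psi_j\circ G_j$ satisfies the inequality \eqref{Gj} for $j+1$ strictly.

Let $\tau$ be so small that $\alpha^{(j)}=0$ on $[t_1-2\tau,t_1]$. Define $\alpha^{(j+1)}$ by inserting the word, rescaled in time, in $[t_1-2\tau,t_1-\tau]$. As $\tau\to0$, the state at time $t_1-2\tau$ tends to $G_j$ in $C^\infty$. By Lemma \ref{stable}, the state at time $t_1-\tau$ is smooth and tends to $\Psi_j\circ G_j$. The same is then true of the state at time $t_1$. So \eqref{Gj} holds for $j+1$ if $\tau$ is small enough.

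The controls $\alpha^{(j)}$ converge in $L^1$ to a control of length at most $\sum_j1/L^{(j)}\le2/L$. By Gronwall's inequality, its state at time $t_1$ is the uniform limit of $G_j$. By \eqref{Gj}, this limit is $\Phi$.
\end{proof}

The following theorem is the main result of the paper.

\begin{theorem}\label{exact}
Let $d\ge2$ and $1\le k<\infty$, and let $K\le C_dk$ and $\kappa$ be given by \eqref{constants}. Consider \eqref{main} with $\sigma=0$ and the $3d$ fields \eqref{fields}, and assume that $\mu_0$ has a $C^\infty$ density. Then for every $T>0$ and every $\Phi\in\Diff^K_0$ there is $\alpha\in L^1(0,T;\R^{3d})$ such that
\[
X(u,T)=\Phi(u)\qquad\text{for all }u\in\T^d.
\]
If $b=0$, the control can be chosen bounded. If, in addition, $\Phi$ is close enough to the identity in $C^K$, it can be chosen with
\begin{equation}\label{ballbox}
\int_0^T|\alpha_t|dt\le2\|\Phi-\id\|_{C^K}^{1/\kappa}.
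\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi_0$ be the state at time $T$ under the zero control. It is smooth and belongs to $\Diff^K_0$. The group $\Diff_0^K$ is a connected topological group in which smooth maps are dense. So there are $\Phi_1,\dots,\Phi_J=\Phi$, all smooth except possibly the last, such that
\[
[\Phi_{j-1}\circ\Phi_j^{-1}-\id]_1<L_0^{-\kappa},\qquad1\le j\le J.
\]
Choose $0=t_0<t_1<\dots<t_J=T$ with $t_1$ close to $T$. The zero control leads from the identity at time $0$ to a state close to $\Phi_0$ at time $t_1$. For $j\ge2$ it leads from $\Phi_{j-1}$ at time $t_{j-1}$ to a state close to $\Phi_{j-1}$ at time $t_j$. Here closeness is in $C^\infty$. We can therefore apply Lemma \ref{local} on each interval in turn and obtain $X(\cdot,t_j)=\Phi_j$.

If $b=0$, a change of time makes the control bounded. For \eqref{ballbox}, we may assume $\Phi\neq\id$. Apply Lemma \ref{local} with $G_0=\id$, the target $\Phi^{-1}$ and $L=\|\Phi-\id\|_{C^K}^{-1/\kappa}$, and reverse the control.
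\end{proof}

\begin{corollary}
In the setting of Theorem \ref{exact}, let $\mu_0$ and $\nu$ have positive $C^\infty$ densities. There is an integrable control for which $\mu_T=\nu$ and $X(\cdot,T)$ is the optimal map of the Monge--Kantorovich problem with quadratic cost.
\end{corollary}

\begin{proof}
By \cite{CE}, which rests on Caffarelli's regularity theory, the optimal map has the form $x+\nabla\varphi(x)$ with $\varphi\in C^\infty(\T^d)$ and $I+D^2\varphi>0$. The maps $x+s\nabla\varphi(x)$, $0\le s\le1$, join it to the identity in $\Diff^\infty$.
\end{proof}

We now show that the restrictions on smoothness are needed. Part (i) below is the compactness argument of \cite{BMS}. Part (ii) is an entropy count in the manner of Vitushkin, see \cite{KT}. A similar count was used in control theory by Shirikyan \cite{Shi}.

\begin{theorem}\label{necessity}
Let $\sigma=0$, and let $V_1,\dots,V_N$ be any finite family of fields.

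(i) If the fields are $C^\infty$ and $\mu_0$ has a positive $C^\infty$ density, then the densities of $\mu_T$ attained by integrable controls form a meagre subset of the positive $C^\infty$ probability densities.

(ii) If the fields are $C^k$, $b=0$, and integrable controls attain a $C^{K'}$ neighbourhood of the identity for some integer $K'\ge1$, then $K'\ge dk$.
\end{theorem}

\begin{proof}
(i) For controls of length at most $\ell$, Gronwall's inequality bounds each derivative of $X(\cdot,T)$ and of its inverse. The corresponding densities form a relatively compact subset of $C^\infty$. Such a set is nowhere dense in the infinite-dimensional affine space of smooth functions with integral one. Now take the union over $\ell\in\mathbb N$.

(ii) Let $\mathcal R_\ell$ be the uniform closure of the set of end maps of controls of length at most $\ell$. Cut such a control into $J$ pieces of equal length. Iterating the integral equation shows that the end map of a piece is determined, up to $O(J^{-k-1})$, by the iterated integrals of the control of order at most $k$. These are finitely many bounded numbers, and the expansion is linear in them. If they agree within $J^{-k-1}$ on every piece for two controls, then the two end maps differ by $O(J^{-k})$. So $\mathcal R_\ell$ is covered by $J^{CJ}$ uniform balls of radius $CJ^{-k}$. Its $\varepsilon$-entropy is therefore $O(\varepsilon^{-1/k}\log(1/\varepsilon))$.

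By Baire's theorem, some $\mathcal R_\ell$ contains a ball of $C^{K'}$. The $\varepsilon$-entropy of such a ball in the uniform norm is at least $c\,\varepsilon^{-d/K'}$ \cite{KT}. Hence $d/K'\le1/k$.
\end{proof}

\section{Brownian Sheet Case}
\label{sec_sheet}

We now return to \eqref{main} with noise. In \cite{DHHL} the control may also enter the diffusion coefficient. If this allows the noise to be suspended on a final interval $[T-\tau,T]$, however short, then Theorem \ref{exact} gives exact transport almost surely. Indeed, under the zero control $G=X(\cdot,T-\tau)$ is a smooth diffeomorphism isotopic to the identity \cite{Kun}. We apply the theorem to the measure $\mu_{T-\tau}$ and the target $\Phi\circ G^{-1}$, and choose the control measurably in $G$ by the Jankov--von Neumann selection theorem.

In the rest of the section, the noise acts up to time $T$. We write $\psi_\#\mu=\mu\circ\psi^{-1}$, and $W_1$ denotes the 1-Wasserstein distance.

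\begin{lemma}\label{approx}
Let $1\le k\le\infty$, let $\mu$ and $\nu$ be probability measures with $\mu$ non-atomic, and let $\varepsilon>0$. There is a control $(\gamma_s)_{0\le s\le\ell}$ with $|\gamma_s|\le1$ such that the flow $\psi_s$ of \eqref{driftless} with the fields $\mathcal V_k$ satisfies
\begin{equation}\label{open}
W_1(\psi_{\ell\#}\mu,\nu)<\varepsilon,\qquad\sup_{s\le\ell}W_1(\psi_{s\#}\mu,\nu)<W_1(\mu,\nu)+\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
We first find a smooth isotopy with these properties, with $C\varepsilon$ in place of $\varepsilon$. Let $\pi$ be an optimal coupling of $\mu$ and $\nu$. Partition the torus into equal half-open cubes of diameter less than $\varepsilon$, translated so that the faces of all their dyadic subcubes are $\mu$-null. Since $\mu$ has no atoms, the cubes of a fine subdivision have uniformly small masses $m_j$. So the small cubes inside each large cube $A$ can be divided into classes, indexed by the large cubes $A'$, whose masses are as close as we wish to $\pi(A\times A')$.

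Move the centre of each small cube of class $A'$ to a point of $A'$ along a shortest segment $x_j(s)$. The measures $\sum_jm_j\delta_{x_j(s)}$ stay within $W_1(\mu,\nu)+C\varepsilon$ of $\nu$ and end within $C\varepsilon$ of it. Since $d\ge2$, a small perturbation of the paths makes the points $x_j(s)$ distinct for every $s$. Their motion then extends to a smooth isotopy of the torus. We precede it by an isotopy that preserves each small cube and contracts all but $\varepsilon$ of the mass into neighbourhoods of the centres. If these neighbourhoods are small enough, they follow the paths within $\varepsilon$. This gives the required isotopy.

It remains to follow a smooth isotopy uniformly, up to a change of time, by a flow of \eqref{driftless}. For $k<\infty$, cut the isotopy into small steps and realize each step exactly by a short control, using \eqref{ballbox}. For $k=\infty$ we use the standard argument, compare \cite{AS22}. Approximate the velocity of the isotopy by a trigonometric polynomial $Y$ that is piecewise constant in time. By Remark \ref{trig} and Lemma \ref{commut}, $e^{sY}$ is within $O(s^2)$ of the end map of a control whose length tends to zero with $s$. Concatenating $O(1/s)$ such controls gives a total error $O(s)$.
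\end{proof}

We shall use the following estimate twice. Suppose that from time $t_0$ on we apply a control of length at most $\ell$ that is known at time $t_0$, and let $\psi_t$ be its driftless flow. Since $b$ and $\sigma$ are bounded, the inequalities of Gronwall and Doob give
\begin{equation}\label{gronwall}
\E\sup_{t_0\le t\le t_0+\tau}|X(u,t)-\psi_t(X(u,t_0))|\le Ce^{C\ell}\sqrt\tau.
\end{equation}
The same bound holds conditionally on the past at time $t_0$.

\begin{theorem}\label{as}
Consider \eqref{main} with the fields $\mathcal V_k$, $1\le k\le\infty$. For every non-atomic $\mu_0$ and every probability measure $\nu$, there is an admissible control with $|\alpha_t|\le(T-t)^{-1}$ such that $\mu_t\to\nu$ weakly as $t\uparrow T$, almost surely.
\end{theorem}

\begin{proof}
We construct the control in stages. Suppose that stages $1,\dots,j-1$ are completed before a deterministic time less than $T$. Let $\bar\mu_t$ be the mass distribution when no further control is applied. Distinct particles do not meet, so $\bar\mu_T$ is a.s.\ non-atomic.

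For a fixed $\gamma$, the measures $\mu$ that satisfy \eqref{open} with $\varepsilon=2^{-j}$ form an open set $O_\gamma$. By Lemma \ref{approx}, countably many of these sets cover all non-atomic measures. Choose finitely many whose union contains $\bar\mu_T$ with probability greater than $1-2^{-j}$. The same bound holds for $\bar\mu_{T-\tau}$ when $\tau$ is small.

At time $T-\tau$, take the first of the chosen $\gamma$ for which $\bar\mu_{T-\tau}\in O_\gamma$, extend it by zero, and put
\[
\alpha_t=\frac{\gamma_{s(t)}}{T-t},\qquad s(t)=\log\frac{\tau}{T-t}.
\]
If there is no such $\gamma$, put $\alpha=0$. This stage ends before a deterministic time less than $T$. By \eqref{gronwall}, we can fix $\tau<2^{-j}$ so small that, with probability at least $1-2^{-j}$, the measure $\mu_t$ stays within $2^{-j}$ of $\psi_{s(t)\#}\mu_{T-\tau}$ up to time $T$ if no later stage is applied.

By the Borel--Cantelli lemma, a.s.\ both good events occur for all large $j$. Then $W_1(\mu_t,\nu)\le2^{1-j}$ between stages $j$ and $j+1$, and $W_1(\mu_t,\nu)\le2^{2-j}$ during stage $j+1$.
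\end{proof}

We next bound the control from below. In the following lemma, $I$ runs over finite sequences in $\{1,\dots,N\}$, including the empty one.

\begin{lemma}\label{obstruction}
Let $r\ge1$ and let $\alpha$ be admissible. Let $F_I$, $|I|\le r$, be bounded continuous adapted processes on $[0,T)$ such that
\[
dF_I=\sum_l\alpha^l_tF_{lI}\,dt+\beta_I\,dt+\langle\zeta_I,dW\rangle,\qquad|I|<r,
\]
where $\beta_I$ and $\zeta_I$ are bounded progressive processes with values in $\R$ and $\mathcal H$. Let $h\in\mathcal H\setminus\{0\}$. Then the event
\[
\Omega_0=\Big\{\int_0^T|\alpha_t|^{\frac{2r}{2r-1}}dt<\infty,\quad F_I(T-)=0\text{ for }|I|<r,\quad\zeta_\emptyset(T-)=h\Big\}
\]
has probability zero.
\end{lemma}

\begin{proof}
Put $\ell=\int_{T-\tau}^T|\alpha_t|dt$. By H\"older's inequality, $\ell^r=o(\sqrt\tau)$ on $\Omega_0$ as $\tau\to0$. Let
\[
\Delta=\max_{|I|<r}\,\sup_{T-\tau\le t\le T}\Big|\int_t^T\beta_I\,ds+\int_t^T\langle\zeta_I,dW\rangle\Big|,
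\qquad
S_j=\max_{|I|=j}\,\sup_{[T-\tau,T)}|F_I|.
\]
Then $\E\Delta\le C\sqrt\tau$ and $S_r\le C$. Integrating backwards from $T$, we get $S_j\le C\ell S_{j+1}+\Delta$ on $\Omega_0$ for $j<r$. Hence $\ell S_1\le C(\ell^r+\ell\Delta)$ once $\ell\le1$, and this is $o(\sqrt\tau)$ in probability on $\Omega_0$.

The integral $\int_{T-\tau}^T\langle\zeta_\emptyset-h,dW\rangle$ is also $o(\sqrt\tau)$ in probability on $\Omega_0$, because its quadratic variation is $o(\tau)$ there. The equation for $F_\emptyset$ now shows that
\[
\tau^{-1/2}F_\emptyset(T-\tau)+\tau^{-1/2}\int_{T-\tau}^T\langle h,dW\rangle\to0
\]
in probability on $\Omega_0$. The second term is Gaussian with variance $|h|^2$ and is independent of the first. So the sum lies in $[-\varepsilon,\varepsilon]$ with probability at most $\varepsilon/|h|$. Therefore $\mathbb P(\Omega_0)\le\varepsilon/|h|$ for every $\varepsilon>0$.
\end{proof}

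We say that the noise is \emph{nondegenerate at} $\nu$ if $\int\sigma(x,\nu,\cdot)^\top\eta(dx)\ne0$ in $\mathcal H$ for every nonzero finite $\R^d$-valued measure $\eta$ on $\T^d$. An example is the periodized Gaussian kernel in $x-\xi$ times the identity matrix, with $\xi$ restricted to one period, since none of its Fourier coefficients vanishes.

If $\mu_0=\sum_{j=1}^nm_j\delta_{u_j}$ with distinct $u_j$, the heavy points $Z_t=(X(u_j,t))_{j\le n}$ solve a closed equation on the connected manifold $\mathcal M_n$ of $n$-tuples of distinct points. Its control fields are $\bar V_l(z)=(V_l(z_1),\dots,V_l(z_n))$. H\"ormander's condition means that their iterated brackets span $\R^{nd}$ at every point of $\mathcal M_n$. The \emph{bracket depth} at $y\in\mathcal M_n$ is the least $r$ for which brackets with at most $r$ entries span $\R^{nd}$ at $y$. For $I=(l_1,\dots,l_j)$ we write $V_I=V_{l_1}\cdots V_{l_j}$ for the product of derivations, and similarly $\bar V_I$.

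\begin{theorem}\label{threshold}
Assume that the noise is nondegenerate at $\nu$.

(i) Let $\nu$ have infinite support, and let $V_1,\dots,V_N$ be any fields of class $C^k$, $1\le k<\infty$. For every admissible control and every $p\ge2k/(2k-1)$,
\[
\mathbb P\Big(\int_0^T|\alpha_t|^pdt<\infty,\ \mu_T=\nu\Big)=0.
\]
In particular, for $C^\infty$ fields this holds for all $p>1$.

(ii) Let $\mu_0=\sum_{j=1}^nm_j\delta_{u_j}$ and $\nu=\sum_{j=1}^nm_j\delta_{y_j}$ with $(u_j),y\in\mathcal M_n$. Let the fields be $C^\infty$ and satisfy H\"ormander's condition on $\mathcal M_n$, with bracket depth $r$ at $y$. For $p\ge1$, there is an admissible control with $\int_0^T|\alpha_t|^pdt<\infty$ and $Z_T=y$ almost surely if and only if
\[
p<\frac{2r}{2r-1}.
\]
\end{theorem}

\begin{proof}
(i) The conditions $\int V_I\varphi\,d\nu=0$, $|I|<k$, define a subspace of finite codimension in $C^\infty(\T^d)$. The functions with $\nabla\varphi=0$ on the support of $\nu$ form a subspace of infinite codimension. So some $\varphi$ belongs to the first subspace and not to the second. By nondegeneracy, $h=\int\sigma(x,\nu,\cdot)^\top\nabla\varphi(x)\nu(dx)\ne0$.

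Put $F_I(t)=\int V_I\varphi\,d\mu_t$ for $|I|\le k$. For $|I|<k$ the function $V_I\varphi$ is $C^2$, so It\^o's formula gives the equations of Lemma \ref{obstruction} with $r=k$. The event in the statement is contained in $\Omega_0$.

(ii) We use three facts of sub-Riemannian geometry \cite{Bel}. Every point of $\mathcal M_n$ can be joined to $y$ by a trajectory of the driftless system. For $z$ near $y$, this can be done with length at most $C|z-y|^{1/r}$. Finally, there is a smooth function $F$, a privileged coordinate of weight $r$, such that $dF(y)\ne0$ and $\bar V_IF(y)=0$ for $|I|<r$.

Multiply $F$ by a cutoff equal to one near $y$. Necessity follows from Lemma \ref{obstruction}, applied to $F_I(t)=\bar V_IF(Z_t)$ and $h=\sum_j\sigma(y_j,\nu,\cdot)^\top\nabla_{z_j}F(y)\ne0$.

For sufficiency, choose $0<\vartheta<1/2$ with $p(1-\vartheta/r)<1$. Put $\tau_j=2^{-j}T$ and consider the blocks $[T-\tau_j,T-\tau_{j+1}]$, $j\ge0$. Call block $j$ good if $Z_{T-\tau_j}$ lies in the neighbourhood of $y$ mentioned above and $|Z_{T-\tau_j}-y|\le\tau_j^\vartheta$. In every block we choose a bounded control that takes the driftless system from $Z_{T-\tau_j}$ to within $\tau_j$ of $y$. Because of this tolerance, the choice can be made measurably from a countable set.

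In a good block we take a control of length at most $C\tau_j^{\vartheta/r}$ and run it at constant speed. In any other block we run the control so fast that the bound \eqref{gronwall} for its duration is at most $\tau_j$, and then put $\alpha=0$. In both cases $\E|Z_{T-\tau_{j+1}}-y|\le C\sqrt{\tau_j}$. So block $j+1$ fails to be good with probability at most $C\tau_j^{1/2-\vartheta}$, and a.s.\ all but finitely many blocks are good.

A good block contributes at most $C\tau_j^{1-p(1-\vartheta/r)}$ to $\int|\alpha_t|^pdt$, and these numbers are summable. Hence $\alpha\in L^p(0,T)$ a.s. Then $Z$ is continuous on $[0,T]$, and $Z_T=\lim_jZ_{T-\tau_j}=y$.
\end{proof}

\begin{remark}
Consider the smooth family $\mathcal V_\infty$ and nondegenerate noise. Theorem \ref{threshold}(i) shows that the exponent $1$ in the bound $(T-t)^{-1}$ of Theorem \ref{as} cannot be lowered for any target with infinite support. By Remark \ref{trig} and trigonometric interpolation, H\"ormander's condition holds for every $n$. Brackets with at most $r$ entries are trigonometric polynomials of degree at most $r$, so $(2r+1)^d\ge n$. Thus the critical exponent equals $2$ for one heavy point, as for the Brownian bridge, and tends to $1$ as $n\to\infty$.
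\end{remark}

\end{document}
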